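# TWO GATES SUFFICE TO OVERFIT: RISK BOUNDS FOR FULL-BATCH ALIGNMENT-GATED MOMENTUM ON SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alignment-Gated Momentum (AGAM) gives each parameter tensor a gate that decides how much stored momentum enters the current step. Its analysis covers training and leaves generalization open. We show that the number of tensors $K$ limits any generalization guarantee that could be added. We study full-batch AGAM-SGD on smooth, convex, realizable losses, with $n$ samples, fixed momentum, the best stopping time, and a step size $\eta$ between a small inverse power of $n$ and a momentum-dependent constant. With one model-wide gate, the population risk decays polynomially in $n$. With $2\le K\le n^{1-\Omega(1)}$ gates, the worst-case risk is **$\Theta(\eta^2/\log n)$**. With $K\ge 400\,n\log n$ gates, it is **$\Theta(\eta^2)$**. At a fixed step size, splitting a model into two tensors therefore turns polynomial sample complexity into exponential sample complexity. The lower bounds hold at every iterate of a run whose training loss decreases monotonically to zero, and they extend to a broad class of gate functions.

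## 1 INTRODUCTION

AGAM-SGD (Anonymous, 2027) mixes the gradient step and the heavy-ball (SGDM) step. The mixing weight is computed for each tensor from the cosine between its gradient and its momentum. The authors report better test accuracy than SGDM and prove a descent certificate and a stationarity bound. They also note that their theory does not imply better generalization.

Smooth convex learning with full-batch gradients is a natural place to seek such a guarantee. At small step sizes, both ends of the mixture generalize there at rates independent of the dimension. The mini-batch bias described in Appendix I of the AGAM paper is absent. One might expect a convex combination of two such updates to generalize as well as they do.

This expectation fails once there are two gates. A gradient that enters the buffer is eventually applied with a total weight set by the later gates. With one gate that weight is a scalar, and the method resembles gradient descent with a varying step size. With two gates it is a matrix that changes over time. Such matrices can separate nearby trajectories exponentially fast, even while each trajectory descends a convex function.

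**Our approach.** AGAM preserves the base recurrence, so its buffer is a fixed linear filter of the gradients, and its gates are easy to compute from a given gradient sequence. We choose that sequence first, for every possible sample, and then build one smooth convex problem that produces all of them. For the upper bounds, we show that early gates can be described with few bits and that late gates can move the iterate only a short distance.

**Our Key Contributions** (all for full-batch training on smooth, convex, realizable losses with fixed momentum):

- **Lower bounds:** For every step size $\eta\le1$, two tensors can force risk $\Omega(\eta^2/\log(n/\eta))$, and $400\,n\log n$ tensors can force $\Omega(\eta^2)$. Early stopping does not help (Theorem 4.1).
- **Upper bounds:** For the cosine gate, in the ranges of $\eta$ and $K$ given in Theorem 4.2, both rates are tight. In the same step-size range, a model-wide gate has a polynomial rate.
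- **Computational cost:** Shrinking the step restores polynomial sample complexity. With a fixed number $K\ge2$ of tensors, risk $\varepsilon$ then takes $\Theta(\varepsilon^{-3/2}/\sqrt{\log(1/\varepsilon)})$ steps, against $O(1/\varepsilon)$ with one gate (Corollary 4.3).

## 2 RELATED WORK

### 2.1 Stability of gradient and momentum methods

Gradient steps on smooth convex losses are non-expansive, which gives dimension-free generalization (Hardt et al., 2016). In the realizable case, full-batch gradient descent reaches risk $O(1/n)$ (Nikolakakis et al., 2023). Lei et al. (2026) prove stability for SGD with momentum. These results concern prescribed scalar coefficients and do not cover data-dependent gates. Our upper bound compares empirical and population trajectories, as in Amir et al. (2022), and adapts the usual heavy-ball auxiliary sequence (Ghadimi et al., 2015).

### 2.2 Overfitting on convex losses

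Empirical minimizers can overfit in high dimension (Shalev-Shwartz et al., 2010; Feldman, 2016), and so can gradient descent on non-smooth losses (Amir et al., 2021). We use Feldman's idea of a penalty built on nearly orthogonal vectors. The idea of recording the sample in the iterate and decoding it through later gradients comes from Schliserman et al. (2024) and Livni (2024).

Two results for smooth losses are closest to ours. Attia & Koren (2021) show that Nesterov's method, whose momentum tends to one, loses uniform stability within $O(\log n)$ steps. Schliserman et al. (2025) prove risk lower bounds for sharpness-aware methods, which query gradients at points displaced by a fixed radius. Here the momentum is fixed, gradients are taken at the iterate, and the step may be arbitrarily small. The failure comes from the number of gates, and we determine the risk itself up to constants.

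### 2.3 Gate-induced bias and prescribed trajectories

Appendix I of the AGAM paper shows that gating can turn zero-mean noise into a drift. Our three-step pattern is a deterministic relative of that example and of the periodic example of Reddi et al. (2018). The additional difficulty is that our gradients must be exact gradients of a convex function, simultaneously for all samples. We use smooth convex interpolation (Taylor et al., 2017), which Goujaud et al. (2023) applied to construct heavy-ball cycles.

## 3 METHOD: WRITING THE SAMPLE INTO THE WEIGHTS

### 3.1 Setting

A *problem with $K$ tensors* consists of a Euclidean space split into $K$ coordinate blocks, a distribution over examples $z$, and losses $\ell(\cdot;z)$. The losses are convex, nonnegative and 1-smooth. They are *realizable*: all of them vanish at one point $\theta^\star$ with $\|\theta^\star\|\le1$. Let $F=\mathbb E_z\ell(\cdot;z)$ be the risk, and let $F_S$ be the average loss over $n\ge2$ independent examples.

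Fix $\beta\in(0,1)$ and write $\delta=1-\beta$ and $\alpha=\eta/\delta$. From $\theta_1=0$ and $m_0=0$, full-batch AGAM-SGD sets $g_t=\nabla F_S(\theta_t)$ and $m_t=\beta m_{t-1}+g_t$. It then updates each tensor by

$$\gamma_t^{(k)}=\phi\big(\operatorname{cossim}(g_t^{(k)},m_t^{(k)})\big),\qquad \theta_{t+1}^{(k)}=\theta_t^{(k)}-\eta\big(g_t^{(k)}+\gamma_t^{(k)}\beta m_{t-1}^{(k)}\big).\tag{1}$$

The *cosine gate* is $\phi(s)=(1+s)/2$. We use the ideal cosine, without a norm floor. As in the AGAM paper, a zero gradient gives gate 1, and otherwise a zero momentum gives gate $\phi(0)$. The case $K=1$ is the model-wide gate, and $\gamma\equiv1$ is SGDM.

We call $\phi:[-1,1]\to[0,1]$ *admissible* if $\phi(1)=1$, $\phi$ is continuous at 1, and $\phi(-1)<1$. This includes the cosine gate and the hard reset in the AGAM ablations. Put $\omega=\beta(1-\phi(-1))\in(0,1)$.

Constants $c,C>0$ may change between occurrences. They depend only on $\beta$, $\phi$ and any fixed exponents in the statement.

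### 3.2 Prescribing the gradients

Let $z$ be uniform on $\{1,\dots,n^3\}$. With probability at least $1-1/n$ the examples are distinct. We then identify the sample with an $n$-element set $S$, whose indicator vector is $\mathbf 1_S$.

For $D=2\lceil192\,n\log n\rceil$, fix codewords $q_S\in\{\pm D^{-1/2}\}^D$ such that

$$\langle q_S,\mathbf 1\rangle=0,\qquad \langle q_S,q_{S'}\rangle\le\tfrac14\quad(S\ne S').$$

To obtain them, draw the first half of each vector at random and negate it to form the second half. By Hoeffding's inequality a pair fails with probability at most $e^{-D/64}\le n^{-6n}$, and there are fewer than $n^{6n}$ pairs.

Write $\theta=(y,v,x)$, with a *clock* $y\in\mathbb R$, a *sketch* $v\in\mathbb R^{n^3}$ and a *payload* $x$. The clock and sketch belong to tensor 1. For $\eta,\chi\in(0,1]$ and an integer $N\ge2/\eta$, define

$$G=\frac{\delta}{4\eta N},\qquad G_t=G\Big(1-\frac1N\Big)^{t-1},\qquad A=\chi G\sqrt{\frac\eta N},\qquad\lambda=\eta A.\tag{2}$$

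Let $\nu_t=\delta\eta\lambda2^{-t}/n$ for $2\le t\le N$, and $\nu_t=0$ otherwise. A *program* is a family of payload gradients $h_t^S$. Feeding

$$g_t^S=\big(-G_t,\ \nu_t\mathbf 1_S,\ h_t^S\big)-\mathbb 1\{t=1\}\,\lambda\,\big(1,\ \mathbf 1_S/n,\ 0\big)\tag{3}$$

into (1) produces iterates $\theta_t^S$ with payload $x_t^S$.

**Lemma 3.1 (Realization).** *There is $\chi_0=\chi_0(\beta)\in(0,1]$ with the following property. Suppose that $\chi\le\chi_0$ and that a program satisfies:*

- *(P1) $\|h_t^S\|\le5A$, and $h_t^S=0$ unless $2\le t\le N$.*
- *(P2) The gates of tensor 1 do not depend on $S$.*
- *(P3) $\langle h_t^S,x_t^S-x_t^{S'}\rangle-\frac12\|h_t^S-h_t^{S'}\|^2\ge-\nu_t^2$ for all $t,S,S'$.*
- *(P4) For some linear map $P$ of norm at most 1 and some $r>0$, $Px_t^S=b_tq_S$, where $b_t\in[0,2r]$ for all $t$ and $b_t\ge r$ for $t>N$.*

*Then there are convex, nonnegative, 4-smooth losses with a common zero in the unit ball on which the run for every $S$ is $(\theta_t^S)$. Its training loss decreases strictly to zero, and $F(\theta_t^S)\ge c\min\{1/(\eta N),\,r^2\}$ for all $t$.*

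### 3.3 A program for two tensors

The payload consists of two copies of $\mathbb R^D$, one in each tensor. We use gradients $h_t^S=(h_t^aq_S,\,h_t^bq_S)$. Positions and momenta are then multiples of $q_S$, with scalar coefficients $(a_t,b_t)$ and $(m_t^a,m_t^b)$. We specify the momenta and set $h_t=m_t-\beta m_{t-1}$ for $2\le t\le N$.

At $t=2$, take $m_2^a=m_2^b=-\kappa$ with $\kappa=\nu_3/4$. This gives $a_3=b_3=r_0:=\eta\kappa$. Then run $I$ rounds of three steps, so that $N=3I+2$. With $\chi_1=\delta\omega/1200$, put

$$p_j=\min\{A,\chi_1r_j\},\qquad r_{j+1}=r_j+\eta\omega p_j/4\qquad(0\le j<I).$$

At the times $3j+3$, $3j+4$ and $3j+5$ of round $j$, take

$$m^b=p_j\Big(1,\ \frac\beta2,\ -1-\frac\beta2+\frac{3\omega}4\Big),\qquad m_t^a=-m_t^b+\frac{\omega p_j}6.\tag{4}$$

### 3.4 A program for many tensors

The payload is $\mathbb R^D$, and each of its coordinates is a separate tensor. Let $I=\lceil1/\eta\rceil$ and $N=2I+1$. For $2\le t\le N$ and a sufficiently small $\kappa>0$, take

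$$h_t^S=-A\,\mathbf 1/\sqrt D\quad(t\text{ even}),\qquad h_t^S=-\kappa q_S\quad(t\text{ odd}).\tag{5}$$

### 3.5 Design rationale

**The sketch.** The first gradient leaves a polynomially small record of the sample. This is enough for a data-independent convex function to give the payload a small push along $q_S$.

**The amplifier.** Convexity requires later gradients to pull the payload back toward zero, and (4) does so: $h_t^a+h_t^b>0$ in every round. However, the gate of tensor 2 closes once per round while that of tensor 1 stays almost open. Both $a$ and $b$ then grow, by a factor $1+\Theta(\eta)$ per round until $p_j$ reaches $A$. In (5) no growth phase is needed, because each gate reads one bit of $q_S$ from an arbitrarily small gradient.

**The clock.** The curvature of the clock allows the payload gradients to oscillate with amplitude $A$ without violating convexity. The resulting displacement has order

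$$\eta NA=\tfrac{\chi\delta}4\sqrt{\eta/N}.\tag{6}$$

Two tensors use $N\asymp\log(n/\eta)/\eta$ steps, and many tensors use $N\asymp1/\eta$. Squaring (6) gives the two rates.

## 4 THEORETICAL EVALUATION

We address three questions. **Q1:** How badly can tensor-wise gating generalize? **Q2:** Are the lower bounds tight, and are two tensors necessary? **Q3:** What does it cost to repair the failure with a smaller step?

Let $\mathcal R_K(n,\eta,T)$ be the supremum of $\mathbb EF(\theta_T)$ over problems with $K$ tensors, in any dimension. Let $\mathcal R_K(n,\eta)=\inf_T\mathcal R_K(n,\eta,T)$.

### 4.1 Overfitting at every iterate

**Theorem 4.1 (Lower bounds).** *Fix $\beta\in(0,1)$ and an admissible $\phi$. For all $n\ge2$, $\eta\in(0,1]$ and $K\ge2$, there is a problem with $K$ tensors and dimension $O(n^3+K)$ with the following property. With probability at least $1-1/n$, the training loss of (1) decreases strictly to zero, while*

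$$\inf_{t\ge1}F(\theta_t)\ \ge\ \frac{c\,\eta^2}{\log(n/\eta)}.$$

*If $K\ge400\,n\log n$, the right-hand side can be replaced by $c\,\eta^2$.*

The bound holds for all iterates at once, so it covers any rule for choosing a checkpoint, including validation (Q1). It also covers every step size allowed by Theorem D.6 of the AGAM paper.

### 4.2 Tightness and the model-wide gate

**Theorem 4.2 (Upper bounds).** *Fix $\beta,\mu\in(0,1)$, use the cosine gate, and let $n^{-\mu/10}\le\eta\le(1-\beta)^{5/2}/10$. Then*

$$\mathcal R_K(n,\eta)\le C\cdot\begin{cases}\big(\log n/(\eta n)\big)^{1/4}&\text{if }K=1,\\ \eta^2/\log n&\text{if }K\le n^{1-\mu},\\ \eta^2&\text{for every }K.\end{cases}$$

*The first bound also holds for SGDM.*

In this step-size range, the two theorems give $\mathcal R_K=\Theta(\eta^2/\log n)$ for $2\le K\le n^{1-\mu}$ and $\mathcal R_K=\Theta(\eta^2)$ for $K\ge400\,n\log n$ (Q2). For fixed $\eta$ and fixed $K\ge2$, reaching risk $\varepsilon\to0$ takes $\exp(\Theta(\eta^2/\varepsilon))$ samples. For $K=1$, $O(\varepsilon^{-4}\log(1/\varepsilon))$ samples suffice. When $\beta\ge0.9$, our upper limit on $\eta$ is larger than that of Theorem D.6.

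### 4.3 The cost of a smaller step

**Corollary 4.3 (Iteration complexity).** *Use the cosine gate, fix $\beta$, $K\ge2$ and $p\ge5$, and let $n=\lceil\varepsilon^{-p}\rceil$. As $\varepsilon\to0$, the least $T$ such that $\mathcal R_K(n,\eta,T)\le\varepsilon$ for some $\eta\in(0,1]$ is*

$$\Theta\big(\varepsilon^{-3/2}/\sqrt{\log(1/\varepsilon)}\big).$$

*For $K=1$ and for SGDM, $O(1/\varepsilon)$ steps suffice.*

Thus no polynomial amount of data removes the gap between one gate and two (Q3).

## 5 CONCLUSION

On smooth convex losses, full-batch AGAM-SGD has a dimension-free polynomial risk bound with one gate. At a fixed small step size, the best possible bound is logarithmic with two gates and does not vanish with order $n\log n$ gates.

These are worst-case statements. The hard problems depend on $n$ and $\eta$, the constants are not optimized, and nothing here contradicts the gains reported on neural networks. We do not claim that the exponent $1/4$ for one gate is optimal. The transition near $K=n$, mini-batch training, and the Adam and Lion variants remain open.

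## A PROOF OF THE REALIZATION LEMMA

### A.1 Interpolation

Suppose a bounded family of triples $(\theta_i,H_i,f_i)$ satisfies

$$f_j\ge f_i+\langle H_i,\theta_j-\theta_i\rangle+\tfrac12\|H_i-H_j\|^2\quad\text{for all }i,j.\tag{7}$$

Then some convex 1-smooth $\Psi$ has $\Psi(\theta_i)=f_i$ and $\nabla\Psi(\theta_i)=H_i$. This is the criterion of Taylor et al. (2017), and we recall the argument because our family is infinite. Let

$$\psi(w)=\sup_i\big\{f_i-\tfrac12\|H_i\|^2+\langle H_i,\,w-\theta_i+H_i\rangle\big\}.$$

By (7), index $j$ attains the supremum at $w=\theta_j-H_j$, so $H_j$ is a subgradient there. The Moreau envelope $\Psi(\theta)=\min_w\{\psi(w)+\frac12\|\theta-w\|^2\}$ therefore has the required values and gradients.

### A.2 Clock and sketch

By (P2), $\theta_t^S=(y_t,\sigma_t\mathbf 1_S,x_t^S)$ with scalars $y_t,\sigma_t$ independent of $S$. Under (1), a gradient has been applied, at any later time, with total weight between $\eta$ and $\alpha$. Hence for $t\ge2$,

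$$\sigma_t\ge\frac{\eta\lambda}n-\alpha\sum_s\nu_s\ge\frac{\eta\lambda}{2n}\ge2\nu_t.\tag{8}$$

All clock gradients are negative, so $y_{t+1}-y_t\ge\eta G_t=\eta N(G_t-G_{t+1})$. In particular, $y_2\ge\eta G\ge\lambda$. The clock increases to a limit $y_\infty\le\alpha(GN+\lambda)\le1/2$.

Define $f_t=\sum_{s\ge t}\frac12(G_s+G_{s+1})(y_{s+1}-y_s)$ and $f_\infty=G_\infty=0$. For all times $i,j$, including $\infty$,

$$B(i,j):=f_j-f_i+G_i(y_j-y_i)\ge\frac{\eta N}2(G_i-G_j)^2.\tag{9}$$

Indeed, $B(i,j)$ is the sum of $\big|G_i-\frac12(G_s+G_{s+1})\big|(y_{s+1}-y_s)$ over $\min(i,j)\le s<\max(i,j)$. Substituting the lower bound on $y_{s+1}-y_s$ makes the sum telescope.

### A.3 The interpolation inequalities

Write $\tilde x_t^S=(\sigma_t\mathbf 1_S,x_t^S)$ and $\tilde h_t^S=(\nu_t\mathbf 1_S,h_t^S)$. We interpolate the triples $(\theta_t^S,\,(-G_t,\tilde h_t^S),\,f_t)$. We also include $\theta^\star=(y_\infty,0,0)$ at time $\infty$, with value and gradient zero. For the pair $(i,S),(j,S')$, condition (7) reads

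$$B(i,j)-\tfrac12(G_i-G_j)^2\ \ge\ \langle\tilde h_i^S,\tilde x_j^{S'}-\tilde x_i^S\rangle+\tfrac12\|\tilde h_i^S-\tilde h_j^{S'}\|^2.\tag{10}$$

Since $\eta N\ge2$, (9) shows that the left side is at least $\eta N(G_i-G_j)^2/4$.

**Equal times.** Let $i=j$ be finite and $S\ne S'$. By (8), the sketch contributes $-|S\setminus S'|(\nu_i\sigma_i-\nu_i^2)\le-\nu_i^2$ to the right side. By (P3), the payload contributes at most $\nu_i^2$. This proves (10), and it also gives

$$\langle\tilde h_i^S,\tilde x_i^{S'}-\tilde x_i^S\rangle\le0.\tag{11}$$

**Both times after $N$.** The right side of (10) is zero.

**All other pairs.** Let $l=\min\{|i-j|,N\}\ge1$. Since $\min(i,j)\le N$,

$$|G_i-G_j|\ge\frac Ge\big(1-e^{-l/N}\big)\ge\frac{Gl}{2eN}.$$

By (2), the left side of (10) is at least $A^2l^2/(16e^2\chi^2)$.

The non-clock part of (3) has norm at most $6A$ and vanishes after time $N$. Hence $\|\tilde x_{t+1}^S-\tilde x_t^S\|\le6\alpha A\beta^{(t-N)_+}$. It follows that $\|\tilde x_j^{S'}-\tilde x_i^{S'}\|\le C\eta Al$. This remains true when one time is $\infty$, since then $l=N$ and $\tilde x_\infty=\tilde x_1=0$. Together with (11), this bounds the right side of (10) by $CA^2l$, where $C$ depends only on $\beta$. So (10) holds for $\chi\le\chi_0(\beta)$.

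We obtain a convex 1-smooth interpolant $\Psi$ that does not depend on the sample. It is nonnegative because its value and gradient vanish at $\theta^\star$.

### A.4 The losses

Let $\mathcal C_z$ be the convex hull of $0$ and the points $2rq_S$ with $z\in S$. Define

$$\ell(\theta;z)=\Psi(\theta)+\tfrac12(\lambda-y-v_z)_+^2+\tfrac12\operatorname{dist}(Px,\mathcal C_z)^2.$$

The three terms are convex, nonnegative, and respectively 1-, 2- and 1-smooth. All of them vanish at $\theta^\star$.

Let $z\in S$. By (P4), the third term and its gradient vanish at every $\theta_t^S$. The same is true of the second term for $t\ge2$, since $y_t\ge\lambda$ and $\sigma_t\ge0$. At $t=1$, the gradient of the second term averaged over $S$ is $-\lambda(1,\mathbf 1_S/n,0)$. Thus $\nabla F_S(\theta_t^S)=g_t^S$, and by induction the run is $(\theta_t^S)$. Its training loss is $f_t+\mathbb 1\{t=1\}\lambda^2/2$, which decreases strictly to zero.

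For $t\le N$, (9) gives $F(\theta_t^S)\ge f_t=B(\infty,t)\ge\delta^2/(32e^2\eta N)$.

For $t>N$ and $z\notin S$, every $w\in\mathcal C_z$ has $\langle q_S,w\rangle\le r/2$, whereas $\langle q_S,Px_t^S\rangle\ge r$. The third term is then at least $r^2/8$. A fresh example lies outside $S$ with probability at least $1/2$, so $F(\theta_t^S)\ge r^2/16$. □

## B PROOF OF THE LOWER BOUNDS

Running (1) with step $\eta$ on $\ell/4$ is the same as running it with step $\eta/4$ on $\ell$. It therefore suffices to prove Theorem 4.1 with 4-smooth losses. Surplus tensors are single coordinates on which the loss does not depend.

### B.1 Two tensors

We check the program of Section 3.3. Condition (P2) holds because $\|\mathbf 1_S\|$ and $\|q_S\|$ do not depend on $S$.

**Gradients.** The sequence $p_j$ is nondecreasing. In round $j$, $|m_t^b|\le3p_j/2$ and $|m_t^a|\le2p_j$. So for $t\ge4$ in round $j$,

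$$|h_t^a|\le4p_j,\qquad|h_t^b|\le3p_j,\qquad h_t^a+h_t^b\ge\delta\omega p_j/6.\tag{12}$$

Since $p_0\le\kappa$, we have $|h_t^a|,|h_t^b|\le2\kappa$ for $t=2,3$. Also $h_3^a+h_3^b>0$. As $p_j\le A$ and $\kappa\le A$, (P1) follows.

**Tensor 2.** At the first step of a round, $h^b$ and $m^b$ are both positive. At the third step they are both negative. The gate is 1 at these steps, and the applied direction is $m^b$.

At the second step, $m^b=\beta p_j/2$ and $h^b=-\beta p_j/2$. The gate is $\phi(-1)$, and the applied direction is $m^b-\omega p_j$. The three directions sum to $3\omega p_j/4-\omega p_j=-\omega p_j/4$. Hence $b_{3j+3}=r_j$ for $0\le j\le I$, and throughout round $j$,

$$r_j/2\le r_j-2p_j\le b_t\le r_j.\tag{13}$$

**Tensor 1.** For $t\le N$, the clock entries of $g_t$ and $m_t$ are at most $-G/e$. The remaining parts have norm at most $6A/\delta\le6\chi G/\delta$. The cosine therefore tends to 1 as $\chi\to0$, uniformly in $n$, $\eta$, $N$ and $t\le N$. By continuity of $\phi$ at 1, we can fix $\chi\le\chi_0$, depending only on $\beta$ and $\phi$, such that

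$$1-\gamma_t^{(1)}\le\iota:=\delta\omega^2/5000\qquad(t\le N).$$

The values of $m^a$ in round $j$ sum to $-\omega p_j/4$. If these gates were 1, we would have $|a_t-r_j|\le4p_j$ throughout the round. The actual gates change $a_t$ by at most

$$\eta\iota\Big(\kappa+6\sum_{i\le j}p_i\Big)\le\frac{24\iota\,r_{j+1}}\omega\le\frac{48\iota\,r_j}\omega.$$

With (13), this gives $|a_t-b_t|\le(6\chi_1+48\iota/\omega)\,r_j$.

**Condition (P3).** Its left side equals $(1-\langle q_S,q_{S'}\rangle)X_t$, where

$$X_t=h_t^aa_t+h_t^bb_t-(h_t^a)^2-(h_t^b)^2.$$

For $t=2,3$ we have $h_t^aa_t+h_t^bb_t\ge0$. So $X_t\ge-8\kappa^2$, and the left side of (P3) is at least $-16\kappa^2\ge-\nu_t^2$.

For $t\ge4$ in round $j$, write $h^aa+h^bb=(h^a+h^b)b+h^a(a-b)$. Then (12) and (13) give

$$X_t\ge p_jr_j\Big(\frac{\delta\omega}{12}-49\chi_1-\frac{192\iota}\omega\Big)\ge0.$$

**Growth and condition (P4).** We have $r_0/A=\delta\eta^3/(32n)$, which does not depend on $N$. While $p_j<A$, each round multiplies $r_j$ by $1+\eta\omega\chi_1/4$. So $p_j=A$ for all $j\ge I_0:=\lceil C_0\log(n/\eta)/\eta\rceil$, for a suitable $C_0=C_0(\beta,\phi)\ge1$.

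Take $I=2I_0$ and $r=r_I$. Then $2\le\eta N\le C\log(n/\eta)$, and (6) gives

$$r\ge I_0\eta\omega A/4\ge c\sqrt{\eta/N}\ge c\,\eta/\sqrt{\log(n/\eta)}.$$

By (13), $b_t\in[0,r]$ for $t\le N$, and $b_{N+1}=r$. The remaining momentum is negative, so $b_t$ increases afterwards. The total increase is at most $2A/\delta\le2\chi_1r/\delta\le r$. Thus (P4) holds with $P$ the projection onto tensor 2. Lemma 3.1 gives the first bound of Theorem 4.1.

### B.2 Many tensors

The program (5) uses $D+1\le400\,n\log n$ tensors. Take $\chi=\chi_0$ and $\kappa\le\delta\omega A/4$. Conditions (P1) and (P2) are immediate.

The payload momentum has the form $-M_t\mathbf 1/\sqrt D-\kappa L_tq_S$, with $0\le L_t\le1/\delta$ and $\sum_tL_t=I/\delta$. For $2\le t\le N$, we have $A\le M_t\le A/\delta$ at even times and $M_t\ge\beta A$ at odd times. Since $\kappa L_t\le\beta A/4$, every momentum entry is negative at these times.

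A payload gate therefore equals $\phi(-1)$ when $t\in[3,N]$ is odd and the corresponding entry of $q_S$ is negative. All other payload gates equal 1. Let $P$ project orthogonally to $\mathbf 1$. The indicator of the negative entries is $(\mathbf 1-\sqrt D\,q_S)/2$, so $Px_t^S=b_tq_S$ with $b_1=0$ and

$$b_{t+1}-b_t=\eta\kappa L_t+\frac{\eta\omega}2(M_{t-1}-\kappa L_{t-1})\,\mathbb 1\{t\text{ odd},\ 3\le t\le N\}.$$

The component of $x_t^S$ along $\mathbf 1$ does not depend on $S$.

Let $r$ be the sum of the second terms over all $t$. Then $\eta\omega AI/4\le r\le\eta AI/\delta$. The first terms sum to $\eta\kappa I/\delta\le r$. This proves (P4).

At even times the left side of (P3) is zero, because the codewords are orthogonal to $\mathbf 1$. At odd times it is at least $-2\kappa(2r+\kappa)$. The upper bound on $r$ does not involve $\kappa$, so this is at least $-\nu_N^2$ for small enough $\kappa$, and (P3) holds.

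Finally, $2\le\eta N\le5$, and (6) gives $r\ge c\eta$. Lemma 3.1 completes the proof. □

## C PROOF OF THE UPPER BOUNDS

In this appendix the method is SGDM or AGAM-SGD with the cosine gate, and $\eta\le\delta^{5/2}/10$. In particular, $\alpha\le\delta/10$.

We use three standard facts about a convex 1-smooth function $f$ with minimum value 0 at $\theta^\star$:

- Its gradient is cocoercive: $\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle\ge\|\nabla f(\theta)-\nabla f(\theta')\|^2$. Consequently, a gradient step of size $\alpha$ is non-expansive.
- After $t$ such steps from $\theta$, the value is at most $\|\theta-\theta^\star\|^2/(2\alpha t)$.
- $\|\nabla f\|^2\le2f$, and hence $f(\theta+\Delta)\le2f(\theta)+\|\Delta\|^2$.

### C.1 Late gates have little effect

**Lemma C.1.** *For every $K$ and every sample, $\|\theta_t-\theta^\star\|\le C$ and $\theta_{t+1}=\theta_t-\alpha(g_t+w_t)$, where*

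$$E_\tau:=\alpha\sum_{t\ge\tau}\|w_t\|\le C\min\big\{\eta,\sqrt{\eta/\tau}\big\}\qquad(\tau\ge1).$$

*Proof.* Let $e_t=\delta m_t-g_t$ and $d_t=g_{t+1}-g_t$. Then $e_1=-\beta g_1$ and $e_{t+1}=\beta(e_t-d_t)$.

**The perturbation.** Within one tensor, (1) gives $w=e-(1-\gamma)\delta(m-g)$. For nonzero $g$ and $m$,

$$1-\gamma\le\frac14\Big\|\frac g{\|g\|}-\frac m{\|m\|}\Big\|^2\le\frac12\Big\|\frac g{\|g\|}-\frac m{\|m\|}\Big\|\le\frac{\|e\|}{\max\{\|g\|,\delta\|m\|\}}.$$

If $g$ or $m$ is zero, then $\delta\|m-g\|\le\|e\|$. In all cases $\|w_t\|\le3\|e_t\|$.

**Two potentials.** Cocoercivity gives $\langle d_t,g_t\rangle\le-\|d_t\|^2/\alpha+3\|d_t\|\|e_t\|$. We also have

$$6\|d_t\|\|e_t\|\le2\delta\|e_t\|^2+\frac9{2\delta}\|d_t\|^2,\qquad\|e_{t+1}\|^2\le\beta\|e_t\|^2+\frac1\delta\|d_t\|^2.$$

Since $\alpha\le\delta/10$, the quantity $V_t=\|g_t\|^2+4\|e_t\|^2$ satisfies

$$V_{t+1}\le V_t-\|d_t\|^2/\alpha-2\delta\|e_t\|^2,\qquad V_1\le5.\tag{14}$$

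Smoothness gives $F_S(\theta_{t+1})\le F_S(\theta_t)-\frac\alpha2\|g_t\|^2+\frac\alpha2\|w_t\|^2$. So $\Phi_t=F_S(\theta_t)+4\alpha V_t/\delta$ satisfies $\Phi_{t+1}\le\Phi_t-\alpha V_t/2$.

**Decay.** Fix a horizon $T$ and let $R=\max\{1,\max_{t\le T}\|\theta_t-\theta^\star\|\}$. For $t\le T$, convexity gives $\Phi_t\le R\|g_t\|+V_t\le4R\sqrt{V_t}$. Therefore $\Phi_{t+1}\le\Phi_t-\alpha\Phi_t^2/(32R^2)$, which implies $\Phi_{t+1}\le32R^2/(\alpha t)$. Summing the decrease of $\Phi$ over the second half of $[1,t]$ and using monotonicity of $V$ yields

$$V_t\le CR^2/(\alpha t)^2\qquad(2\le t\le T).$$

By (14) and Cauchy–Schwarz, $\sum_{s=t}^{2t-1}\|d_s\|\le\sqrt{t\alpha V_t}\le CR/\sqrt{\alpha t}$ for these $t$. The recurrence for $e$ gives

$$\sum_{t=\tau}^{T}\|e_t\|\le\frac1\delta\Big(\|e_\tau\|+\sum_{t=\tau}^{T-1}\|d_t\|\Big).\tag{15}$$

Summing over dyadic intervals, we find a constant $C_1\ge1$ such that

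$$\alpha\sum_{t=\tau}^T\|w_t\|\le C_1R\sqrt{\alpha/\tau}\qquad(\tau\ge1/\alpha).\tag{16}$$

**Boundedness.** Let $\tau_1=\lceil4C_1^2/\alpha\rceil$. At $\tau=\tau_1$, the right side of (16) is at most $\alpha R/2$. Applying (15) on $[1,\tau_1]$ and using (14),

$$\alpha\sum_{t\le\tau_1}\|w_t\|\le\frac{3\alpha}\delta\big(1+\sqrt{5\alpha\tau_1}\big)\le C\alpha.$$

Non-expansiveness now gives $R\le1+C\alpha+R/2$, so $R\le C$ for every $T$. Letting $T\to\infty$ proves $E_1\le C\alpha$, which covers $\tau<1/\alpha$. Inequality (16) covers the remaining $\tau$. □

### C.2 Early gates have short descriptions

**Proposition C.2.** *Let $1\le\tau\le T/2$ and $T\le n$. Put $\Lambda=1$ if $K=1$, and $\Lambda=e^{\alpha\tau}$ otherwise. SGDM counts as $K=1$. Then*

$$\mathbb EF(\theta_T)\le C\Big[\frac1{\eta T}+\min\Big\{\eta^2,\frac\eta\tau\Big\}+\Lambda^2(\eta T)^2\,\frac{(1+K(\tau-1))\log n}n+\frac1n\Big].\tag{17}$$

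*Proof.* **Reference runs.** Consider any table of gates $\bar\gamma_t^{(k)}\in\{0,1/n,\dots,1\}$ for $t<\tau$. Its reference run $\bar\theta_t$ follows (1) on the population loss $F$, with these gates, for $t<\tau$. From time $\tau$ on, it takes gradient steps of size $\alpha$ on $F$. There are $(n+1)^{K(\tau-1)}$ reference runs, and none depends on the sample.

At a fixed $\theta$, each $\nabla\ell(\theta;z)$ has norm at most $\|\theta-\theta^\star\|$. The variance bound and McDiarmid's inequality give, with probability at least $1-e^{-u}$,

$$\|\nabla F_S(\theta)-\nabla F(\theta)\|\le\|\theta-\theta^\star\|\,(1+\sqrt{2u})/\sqrt n.$$

Let $\zeta=\sqrt{(1+K(\tau-1))\log n/n}$. By a union bound, with probability at least $1-1/n$, every reference run satisfies

$$\|\nabla F_S(\bar\theta_t)-\nabla F(\bar\theta_t)\|\le C\zeta\|\bar\theta_t-\theta^\star\|\qquad(t\le T).\tag{18}$$

By Lemma C.1, $F(\theta_T)\le C$ always, so the failure event contributes at most $C/n$.

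On the event (18), choose the table within $1/n$ of the actual gates. Define

$$\Delta_t=\theta_t-\bar\theta_t,\qquad j_t=\nabla F_S(\theta_t)-\nabla F_S(\bar\theta_t),\qquad J_t=\beta J_{t-1}+j_t,\quad J_0=0.$$

As long as $\|\Delta_s\|\le1$ for all $s\le t$, the errors in (18) up to time $t$ are at most $C\zeta$. Also $\|m_t\|\le\sqrt5/\delta$ by (14), so rounding the gates changes the applied direction by at most $C/n$. Let $\bar\Gamma_t$ be the block-diagonal matrix of reference gates. For such $t<\tau$,

$$\Delta_{t+1}=\Delta_t-\eta(j_t+\beta\bar\Gamma_tJ_{t-1})+\eta\rho_t,\qquad\|\rho_t\|\le C\zeta.\tag{19}$$

**Any number of gates.** Since $\|j_t\|\le\|\Delta_t\|$, (19) gives $\|\Delta_{t+1}\|\le(1+\alpha)\max_{s\le t}\|\Delta_s\|+C\eta\zeta$. Hence $\|\Delta_t\|\le Ce^{\alpha\tau}\eta\tau\zeta$ for $t\le\tau$.

**One gate.** Define

$$c_t=\sum_{s=t}^{\tau-1}\bar\gamma_s\beta^{s-t+1},\qquad W_t=1+c_{t+1}\in[1,1/\delta],\qquad Y_t=\Delta_t-\eta c_tJ_{t-1}.$$

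Because $c_t=\beta(\bar\gamma_t+c_{t+1})$, (19) becomes $Y_{t+1}=Y_t-\eta W_tj_t+\eta\rho_t$. The weight $W_t$ is a scalar, so we can use cocoercivity in the form $\langle\Delta_t,j_t\rangle\ge\|j_t\|^2$:

$$\begin{aligned}\|Y_t-\eta W_tj_t\|^2&\le\|Y_t\|^2-(2\eta W_t-\eta^2W_t^2)\|j_t\|^2+2\eta^2W_tc_t\|J_{t-1}\|\|j_t\|\\&\le\|Y_t\|^2-\eta\|j_t\|^2+2\alpha^3\|J_{t-1}\|^2.\end{aligned}$$

The second line uses $\eta W_t\le1/2$ and bounds the cross term by $\frac12\eta W_t\|j_t\|^2+2\eta^3W_tc_t^2\|J_{t-1}\|^2$.

Next, $\eta\delta\|J_t\|^2\le\eta\delta\beta\|J_{t-1}\|^2+\eta\|j_t\|^2$, and the step-size restriction gives $2\alpha^3\le\eta\delta^2$. With $Q_t=\|Y_t\|^2+\eta\delta\|J_{t-1}\|^2$, we obtain

$$\|Y_t-\eta W_tj_t\|^2+\eta\delta\|J_t\|^2\le Q_t.$$

The triangle inequality then gives $\sqrt{Q_{t+1}}\le\sqrt{Q_t}+\eta\|\rho_t\|$. Since $Q_1=0$, for $t\le\tau$ we have

$$\|\Delta_t\|\le\big(1+\sqrt{\eta/\delta^3}\big)\sqrt{Q_t}\le C\eta\tau\zeta.$$

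**After time $\tau$.** Non-expansiveness of the gradient step on $F_S$ gives $\|\Delta_{t+1}\|\le\|\Delta_t\|+\alpha\|w_t\|+C\alpha\zeta$. In both cases, the resulting bound up to time $T$ is

$$\|\Delta_t\|\le U:=C\Lambda\eta T\zeta+E_\tau.$$

If $U\le1$, induction justifies the assumption $\|\Delta_s\|\le1$ throughout. Then

$$F(\theta_T)\le2F(\bar\theta_T)+U^2\le\frac{C}{\alpha(T-\tau)}+U^2.$$

If $U>1$, then $F(\theta_T)\le C\le CU^2$. Lemma C.1 now gives (17). □

### C.3 Proof of Theorem 4.2

For bounded $n$, the step size is bounded below and the claims follow from $F(\theta_1)\le1/2$. For large $n$, each choice below satisfies $2\tau\le T\le n$.

**One gate, or SGDM.** Take $\tau=\lceil\eta^{-1}(\eta n/\log n)^{1/4}\rceil$ and $T=2\tau$. Each term of (17) is $O((\log n/(\eta n))^{1/4})$.

**At most $n^{1-\mu}$ gates.** Take $\tau=\lceil\mu\log n/(20\alpha)\rceil$ and $T=\lceil n^{\mu/4}/\eta\rceil$. Then $\Lambda^2\le Cn^{\mu/10}$ and $\tau\le Cn^{\mu/10}\log n$. The right side of (17) is at most

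$$C\big(n^{-\mu/4}+\eta^2/\log n+n^{-3\mu/10}\log^2n\big).$$

This is $O(\eta^2/\log n)$ because $\eta^2\ge n^{-\mu/5}$.

**Any number of gates.** Take $\tau=1$ and the same $T$. Then $K$ drops out of (17), and the bound is $C(n^{-\mu/4}+\eta^2+n^{\mu/2-1}\log n)=O(\eta^2)$. □

## D PROOF OF THE ITERATION BOUND

**Lower bound.** Suppose $\mathcal R_K(n,\eta,T)\le\varepsilon$. If $\eta\ge1/n$, Theorem 4.1 gives $\eta\le C\sqrt{\varepsilon\log n}$. If $\eta<1/n$, this inequality is immediate.

Now take the loss $8\varepsilon(\theta-1)^2$ on a single coordinate, with $\varepsilon\le1/16$. Until $\theta$ reaches $1/2$, the risk exceeds $\varepsilon$, and each step increases $\theta$ by at most $16\alpha\varepsilon$. Hence

$$T\ge\frac1{32\alpha\varepsilon}\ge\frac{c\,\varepsilon^{-3/2}}{\sqrt{\log n}}.$$

**Upper bound.** In (17), take

$$\eta=c_1\sqrt{\varepsilon\log n},\qquad T=\Big\lceil\frac1{c_1\eta\varepsilon}\Big\rceil,\qquad\tau=\Big\lceil\frac{\log n}{40\alpha}\Big\rceil.$$

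The hypotheses of Proposition C.2 hold for small $\varepsilon$. For a small enough constant $c_1$, the first two terms contribute at most $\varepsilon/2$. The others are $O(\varepsilon^{-5/2}n^{-19/20}\log^2n)=o(\varepsilon)$. Since $\log n=\Theta(\log(1/\varepsilon))$, this matches the lower bound.

For one gate or SGDM, take $\eta=\delta^{5/2}/10$ and $T=2\tau$. Then (17) is $O(1/T+T^3\log n/n)$. Because $n\ge\varepsilon^{-5}$, this is at most $\varepsilon$ for a suitable $T=O(1/\varepsilon)$. This proves Corollary 4.3. □
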